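\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round,comma]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\X}{{\mathcal{X}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Adaptive cluster tree estimation across narrow valleys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a density on $\R^d$ has two clusters of thickness $\sigma$ at level $\lambda$,
with a valley of half-width $\theta\sigma$ and relative depth $\epsilon$ between them. We
show that the sample size needed to distinguish them is governed by
$\mu=\lambda v_d(\rho\sigma)^d$, where $v_d$ is the volume of the unit ball, $\rho=1$ if
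$\theta\ge 1/\sqrt2$, and $\rho=2\theta\sqrt{1-\theta^2}$ otherwise. For each $\theta$ we
give one estimator that distinguishes all such pairs, for all $\sigma,\lambda,\epsilon$ at
once, from $\mathrm{poly}(d)\log(2/\mu)/(\mu\epsilon^2)$ samples. This improves the bound of
Chaudhuri, Dasgupta, Kpotufe and von Luxburg by a factor exponential in $d$, with base
between $2$ and $4$, and removes the need to know $\epsilon$. We prove that $\rho$ cannot be
increased. For $\theta>1/\sqrt2$ and large $d$, the estimator also attains the optimal
leading constant.
\end{abstract}

\section{Introduction}

The cluster tree of a density $f$ on $\R^d$ records how the connected components of
$\{f\ge\lambda\}$ split as the level $\lambda$ rises. An estimate built from $n$ samples can
only show the splits that are pronounced enough. Besides the level, three quantities matter:
the thickness $\sigma$ of the clusters, the half-width $\tau$ of the valley between them,
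and the relative depth $\epsilon$ of that valley. The main theorem of \citet{CDKL14} treats
$\sigma$ and $\tau$ as one parameter. For $\tau\le\sigma$, it says that robust single
linkage, tuned to $\epsilon$, distinguishes all such pairs of clusters once
\begin{equation}\label{eq:old}
n\ \gtrsim\ \frac{d\log n}{\lambda v_d(\tau/2)^d\,\epsilon^2}.
\end{equation}

What is the correct radius in this bound, and must the estimator know $\epsilon$? We show
that the correct radius is $\rho\sigma$, where $\theta=\tau/\sigma$ and
\begin{equation}\label{eq:rho}
\rho=\rho(\theta)=
\begin{cases}
1 & \text{if } 1/\sqrt2<\theta\le 1,\\
2\theta\sqrt{1-\theta^2} & \text{if } 0<\theta\le 1/\sqrt2 .
\end{cases}
\end{equation}
Thus a valley can be narrowed to $\sigma/\sqrt2$ at no exponential cost, and for very narrow
valleys the radius is close to $2\tau$. Our upper bound (Theorem~\ref{thm:main}) is smaller
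than \eqref{eq:old} by the factor $(2\rho/\theta)^d$, up to a polynomial in $d$. The base
$2\rho/\theta$ is $2$ at $\theta=1$, is $\sqrt8$ at $\theta=1/\sqrt2$, and tends to $4$ as
$\theta\to0$. No estimator achieves a larger radius (Theorems~\ref{thm:lb-radius}
and~\ref{thm:lb-constant}).

The estimator (Figure~\ref{fig:alg}) has no bandwidth or neighborhood size. A single tree
serves all values of $\sigma$, $\lambda$ and $\epsilon$, so it shows small clusters with deep
valleys together with large clusters with shallow ones. The density need not be bounded,
continuous or compactly supported.

For $\theta>1/\sqrt2$, which includes the setting of \citet{CDKL14}, we also find the leading
constant. In high dimension, and for small $\mu=\lambda v_d\sigma^d$, all pairs become
distinguishable at
$$ n\ =\ (1+o(1))\,\frac{\log(1/\mu)}{\mu\,\big(\epsilon+(1-\epsilon)\log(1-\epsilon)\big)} . $$

These results concern sample size only. Unlike robust single linkage, our estimator is not
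computationally efficient in high dimension.

\section{Definitions and previous work}

We write $B(x,r)$ for the closed Euclidean ball, $|W|$ for the volume of a set $W$, and
$v_d=|B(0,1)|$. The set of points at distance at most $r$ from $W$ is $W_r$. The sample
$X_n$ consists of $n$ independent draws from $f$. The true and empirical masses of $W$ are
$f(W)$ and $f_n(W)$. Logarithms are natural, and ``connected'' means path-connected.

\subsection{Cluster trees and their estimates}

The cluster tree of $f$ assigns to each $\lambda$ the connected components of
$\{f\ge\lambda\}$. An \emph{estimator}, possibly randomized, returns a family of subsets of
$X_n$, called clusters. The family includes $X_n$, and any two of its members are nested or
disjoint. The following criterion goes back to \citet{H81}.

\begin{defn}
An estimated tree \emph{distinguishes} $A$ and $A'$ if its smallest cluster containing
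$A\cap X_n$ is disjoint from its smallest cluster containing $A'\cap X_n$, or if one of these
two intersections is empty.
\end{defn}

\subsection{Previous work}

Finite-sample rates for this criterion were obtained by \citet{CD10} and \citet{CDKL14}.
Theorem~3.3 of the latter paper takes $\tau=\sigma$ and a neighborhood size
$k\ge C d\epsilon^{-2}\log n\log^2(1/\delta)$. It shows that, with probability $1-\delta$,
all pairs with $n\lambda v_d(\sigma/2)^d\ge k(1+\epsilon/2)$ are distinguished. Their lower
bound has $\sigma$ in place of $\sigma/2$, and they ask whether the gap can be closed. If
computation is ignored, this particular factor of $2^d$ is not hard to remove, since one can
take the level sets of $x\mapsto f_n(B(x,\min(\sigma,\tau)))$. That estimator needs to know
the scale, however, and its radius cannot exceed $\tau$. Our radius $\rho\sigma$ exceeds
$\tau$ for every $\theta<1$.

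Later work extended the theory to manifolds \citep{BNRSW13}, to the merge distortion metric
\citep{EBW15}, and to H\"older densities in fixed dimension \citep{WLR19}. \citet{S15} and
\citet{SST17} treat thickness and separation as different properties and choose a bandwidth
from the data. Their results are rates for split levels and clusters in fixed dimension.
\citet{EAS19} build a flat clustering from multiscale tests for a gap. To our knowledge, none
of this work determines how the exponential dependence on $d$ varies with the two widths, or
finds the leading constant for the whole tree.

We borrow several ideas. Checking a scale against all smaller scales is the method of
\citet{L90}, and letting the critical value depend on the scale follows \citet{DS01}. For
narrow valleys we use a geometric version of the graph container method of \citet{KW82} and
Sapozhenko. See \citet{P25} for a survey, and \citet{BS23} for its use in bounding sample
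sizes. Our lower bounds are built on cylinders, like that of \citet{CDKL14}. One of them also
uses their heavy anchor points, together with the moment matching technique from support
size estimation \citep{RRSS09,WY19}.

\section{Algorithm and results}

The inputs are the sample, a ratio $0<\theta\le1$, and a confidence parameter $0<\delta<1$.
Except in Section~\ref{sec:lower}, $C$ and $c$ denote positive constants that depend only on
$\theta$.

The idea is to ask, of each ball, whether the data are compatible with $f\ge\ell$ throughout
that ball. Counting the points in the ball does not answer this, because a ball that
straddles a valley may collect many points from the two sides. We therefore count the points
in each of a list of subsets of the ball.

\paragraph{Grid balls.}
Fix $\beta=\beta(\theta)\in(0,\theta/10]$. If $\theta>1/\sqrt2$, take it small enough that
\begin{equation}\label{eq:beta}
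(1+6\beta)^2(1+2\beta)<2\theta^2 .
\end{equation}
Let $\xi=\beta/d^2$ and $r_j=(1+\xi)^j$ for $j\in\Z$. A \emph{grid ball} has radius $r_j$ and
center in the lattice $(\xi r_j/\sqrt d)\Z^d$, for some $j$. Let $B_j(x)$ be the grid ball of
radius $r_j$ whose center is obtained by rounding $x$ to this lattice. This center is within
$\xi r_j/2$ of $x$.

\paragraph{Test sets.}
We use a finite family of Borel subsets of $B(0,1)$, called \emph{templates}, a number
$0<q\le1$, and an integer $h\ge1$. They depend only on $d$ and $\theta$, and are specified in
Section~\ref{sec:wide} for $\theta>1/\sqrt2$ and in Section~\ref{sec:narrow} for
$\theta\le1/\sqrt2$. Every template $T$ has $|T|\ge qv_d$, and its \emph{weight} is
$\lfloor |T|/(qv_d)\rfloor$. If $h\ge2$, then $q\ge1/2$. The \emph{test sets} of a grid ball
$B(z,s)$ are the sets $z+sT$. A test set is always considered together with its ball and its
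template.

Let $N=(2d)^{Cd}\ge 8d$, with $C$ large enough that the following hold.
\begin{enumerate}
\item[(N1)] For all $x$ and $v>0$, the grid balls $B\ni x$ satisfy
$\sum_{|B|\le v}|B|\le Nv$ and $\sum_{|B|\ge v}|B|^{-1}\le N/v$.
\item[(N2)] For any $z$ and $s$, at most $N$ grid balls have radius in $[s/\sqrt d,s\sqrt d]$
and center within $s\sqrt d$ of $z$.
\item[(N3)] For each $m\ge1$, at most $N^m$ templates have weight $m$.
\end{enumerate}
The first two can be arranged because the radii form a geometric progression of ratio
$1+\beta/d^2$, and a ball of radius $ar_j$ contains at most $(1+2a\sqrt d/\xi)^d$ points of
the $j$th lattice. The third is checked when the templates are defined.

\paragraph{Tolerance and penalty.}
Let
$$ D(u)=u+(1-u)\log(1-u)=\sum_{j\ge2}\frac{u^j}{j(j-1)} . $$
This is an increasing bijection of $[0,1]$, and $u^2/2\le D(u)\le u^2$. For $0<p\le1$, put
\begin{align*}
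H(p)&=\Big(1+\frac1d\Big)\log\frac1p+\log\frac{N^4}{\delta}, &
\gamma(p)&=D^{-1}\Big(\min\Big\{1,\frac{H(p)}{np}\Big\}\Big),\\
G(p)&=\frac{H(p)}{h}+3\log N, &
g(p)&=4\sqrt{\frac{G(p)}{np}} .
\end{align*}
These four functions are nonincreasing, while $pG(p)$ is increasing. Also
\begin{equation}\label{eq:gamma-g}
\gamma(p)\le\sqrt{2H(p)/(np)}\le\sqrt h\,g(p).
\end{equation}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{6in}
{\bf Algorithm 1}
\begin{enumerate}
\item A grid ball $B$ \emph{accepts} a level $\ell>0$ if $q\ell|B|\le1$ and each of its test
sets $W$ satisfies
$$ f_n(W)\ \ge\ \big(1-\gamma(q\ell|B|)\big)\,\ell\,|W| . $$
\item For $t>0$, let $U_t$ be the set of $x\in\R^d$ for which there are $j$ and $\ell$ such that
\begin{enumerate}
\item $B_i(x)$ accepts $\ell$ for all $i\le j$, and
\item $\ell\,(1-\gamma(p)-g(p))\ge t$, where $p=q\ell v_dr_j^d$.
\end{enumerate}
\item Let $\C_n(t)$ be the connected components of $U_t$, restricted to $X_n$, and let
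$\C_n(0)=\{X_n\}$.
\end{enumerate}
\end{minipage}}
\caption{A multiscale estimator of the cluster tree.}
\label{fig:alg}
\end{figure}

The estimator is shown in Figure~\ref{fig:alg}. The sets $U_t$ shrink as $t$ grows, so the
output is a tree. A ball that accepts a level also accepts every lower level.

\subsection{Salience with two widths}

\begin{defn}\label{def:sep}
Nonempty sets $A,A'\subset\R^d$ are \emph{$(\sigma,\tau,\epsilon)$-separated at level
$\lambda$} if $f\ge\lambda$ on $A_\sigma\cup A'_\sigma$, and there is a set $S$ that meets
every path from $A$ to $A'$ and has $\sup_{S_\tau}f<(1-\epsilon)\lambda$.
\end{defn}

For $\tau=\sigma$ this is the $(\sigma,\epsilon)$-separation of \citet{CDKL14}, with domain
$\X=\R^d$. Our results are unchanged if paths are confined to a convex set $\X$ outside which
$f$ vanishes (see Lemma~\ref{lem:sides}). Some condition on $\X$ is needed for any estimator,
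since otherwise the empty set would separate two arbitrarily close pieces of the support.

\subsection{Rate of convergence}

\begin{thm}\label{thm:main}
Fix $0<\theta\le1$ and $0<\delta<1$, and run Algorithm~1 on $n$ samples from any density $f$
on $\R^d$. With probability at least $1-\delta$, the following holds for all
$\sigma,\lambda>0$, all $0<\epsilon<1$, and all connected sets $A,A'$ that are
$(\sigma,\theta\sigma,\epsilon)$-separated at level $\lambda$. Put
$\mu=\lambda v_d(\rho\sigma)^d$, with $\rho$ as in \eqref{eq:rho}. Suppose that either
\begin{enumerate}
\item[(a)] $\theta>1/\sqrt2$ and, for some $0<\eta\le1$,
$$ n\ \ge\ \frac{1}{\mu D(\epsilon)}
\left[\Big(1+\eta+\frac{C_\eta}{\sqrt d}\Big)\log\frac1{\mu\delta}+C_\eta\, d\log 2d\right], $$
where $C_\eta$ depends only on $\theta$ and $\eta$; or
\item[(b)] $\theta\le1/\sqrt2$ and
$$ n\ \ge\ \frac{C\sqrt d}{\mu\epsilon^2}\left[\log\frac1{\mu\delta}+d\log 2d\right]. $$
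\end{enumerate}
Then there is a level $t\in((1-\epsilon)\lambda,\lambda)$ with these properties.
\begin{enumerate}
\item \emph{Connectedness.} Each of $A$ and $A'$ lies in one connected component of $U_t$.
\item \emph{Separation.} The two components are different.
\end{enumerate}
In particular, $\C_n$ distinguishes $A$ and $A'$.
\end{thm}

The ratio $\theta$ is not an assumption on $f$. Any separated pair fits any ratio after one
of its widths is reduced. With $\theta=\eta=1$, the theorem covers the pairs considered by
\citet{CDKL14} as soon as $n\mu\epsilon^2\ge C(\log(1/(\mu\delta))+d\log2d)$, for an absolute
constant $C$. Their condition is $n\mu\epsilon^2\ge C2^dd\log n\log^2(1/\delta)$. Taking
$\delta=1/n$ gives Hartigan consistency under the conditions of their Appendix~B.

Uniformity in $\epsilon$ matters even in fixed dimension. Suppose one pair has $\mu=n^{-2/3}$
and $\epsilon=1/2$, while another has constant $\mu$ and $\epsilon=n^{-1/3}$. The earlier
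guarantee requires $k\lesssim n^{1/3}$ for the first pair and $k\gtrsim n^{2/3}$ for the
second. Theorem~\ref{thm:main} covers both with one tree.

\section{Analysis of the algorithm}\label{sec:common}

Fix a pair $A,A'$ as in Theorem~\ref{thm:main}, and let $\tau=\theta\sigma$. Let $j_0$ be the
largest index with $(1+\xi)r_{j_0}\le\sigma$, and put
$$ p_0=q\lambda v_dr_{j_0}^d,\qquad t=\lambda\big(1-\gamma(p_0)-g(p_0)\big). $$
Then $q\lambda v_d\sigma^d(1+\xi)^{-2d}\le p_0\le 1$. Through the end of
Section~\ref{sec:narrow} we assume
\begin{equation}\label{eq:star}
\gamma(p_0)+3g(p_0)\le\epsilon,\qquad\text{that is,}\qquad
t\ge(1-\epsilon)\lambda+2\lambda g(p_0).
\end{equation}
The next lemma will be used to derive this from the hypotheses on $n$.

\begin{lemma}\label{lem:size}
Condition \eqref{eq:star} holds if, for some $0<\alpha<1$,
$$ np_0D(\epsilon)\ \ge\ \max\Big\{\frac{H(p_0)}{D(1-\alpha)},\ \frac{144\,G(p_0)}{\alpha^2}\Big\}. $$
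\end{lemma}
\begin{proof}
The second bound gives $3g(p_0)\le\alpha\sqrt{D(\epsilon)}\le\alpha\epsilon$. The series for
$D$ shows that $D(u)=\E u^K$ for a random integer $K$. Since $u^K$ and $v^K$ are both
nonincreasing in $K$, we have $D(uv)\ge D(u)D(v)$. The first bound therefore gives
$D((1-\alpha)\epsilon)\ge H(p_0)/(np_0)$, so $\gamma(p_0)\le(1-\alpha)\epsilon$.
\end{proof}

The analysis uses two events, $E_1$ and $E_2$. Neither depends on the pair $A,A'$ or on its
parameters. Their probabilities are bounded in the appendix.

\subsection{Connectedness}

\begin{lemma}\label{lem:E1}
With probability at least $1-\delta/2$, every grid ball $B$ with $\inf_Bf>0$ accepts the level
$\inf_Bf$. Call this event $E_1$.
\end{lemma}

\begin{lemma}\label{lem:connected}
On $E_1$, we have $A\cup A'\subset U_t$.
\end{lemma}
\begin{proof}
If $x\in A\cup A'$ and $i\le j_0$, then $B_i(x)\subset B(x,\sigma)$, so $B_i(x)$ accepts
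$\lambda$. Take $j=j_0$ and $\ell=\lambda$ in the definition of $U_t$.
\end{proof}

Since $A$ and $A'$ are connected, this is the first conclusion of the theorem.

\subsection{Reducing separation to geometry}

We use the separator only through the following consequence.

\begin{lemma}\label{lem:sides}
There is a partition $\R^d=L\cup V\cup R$ such that $A\subset L$, $A'\subset R$,
$f\le(1-\epsilon)\lambda$ on $V$, and $\|y-y'\|>2\tau$ for all $y\in L$ and $y'\in R$.
\end{lemma}
\begin{proof}
Let $V=S_\tau$, which is disjoint from $A\cup A'$. Let $L$ consist of the points outside $V$
that are joined to $A$ by a path avoiding $S$, and let $R$ be the rest. A segment of length at
most $2\tau$ with both ends outside $V$ avoids $S$, so it cannot join $L$ to $R$. If paths are
confined to a convex set $\X$, the same proof works with $V=S_\tau\cup\X^c$.
\end{proof}

A test set that lies in $V$ can pass its test only by holding too many sample points.

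\begin{defn}
Let $W$ be a test set of $B$. A level $\ell>0$ is \emph{admissible} for $W$ if
$\ell\ge\sup_Wf$, and $p=q\ell|B|$ satisfies $p\le1$ and $g(p)\le1$. We call $W$
\emph{overfull} if, for some admissible $\ell$,
$$ f_n(W)\ \ge\ |W|\Big(\sup_Wf+\ell\,g(q\ell|B|)\Big). $$
\end{defn}

An overfull set contains at least $np\,g(p)=16G(p)/g(p)\ge16$ sample points.

\begin{lemma}\label{lem:witness}
For every $x\in U_t$ there is a ball $B(x)$ among the $B_j(x)$, of radius
$s(x)\le h^{1/d}\sigma$, such that every test set of $B(x)$ contained in $V$ is overfull.
\end{lemma}
\begin{proof}
Let $j_1$ be the least index with $M:=(r_{j_1}/r_{j_0})^d\ge h$. Then
$r_{j_1}\le(1+\xi)h^{1/d}r_{j_0}\le h^{1/d}\sigma$. Let $j,\ell,p$ be as in the definition of
$x\in U_t$. Since $t>0$, we have $\ell\ge t$ and $g(p)\le1$.

If $j\le j_1$, take $B(x)=B_j(x)$. A test set $W\subset V$ has $\sup_Wf\le t$ and
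$f_n(W)/|W|\ge\ell(1-\gamma(p))\ge t+\ell g(p)$, so it is overfull.

If $j>j_1$, take $B(x)=B_{j_1}(x)$. This ball accepts $\ell$, and hence $t$. Put
$p_1=qt|B(x)|\le\min\{1,Mp_0\}$. Because $pG(p)$ increases and $G$ decreases,
$p_1G(p_1)\le Mp_0G(p_0)$. Therefore
$$ t\,g(p_1)=\frac{4\sqrt{p_1G(p_1)/n}}{q|B(x)|}\le\frac{\lambda g(p_0)}{\sqrt M}
\le\frac{\lambda g(p_0)}{\sqrt h}, $$
and \eqref{eq:gamma-g} gives $t\gamma(p_1)\le\lambda g(p_0)$. By \eqref{eq:star}, we get
$g(p_1)\le1$, and a test set $W\subset V$ has
$f_n(W)/|W|\ge t-t\gamma(p_1)\ge(1-\epsilon)\lambda+tg(p_1)$. So $W$ is overfull, with
admissible level $t$.
\end{proof}

When $h$ is large, the penalty $g$ is too small to rule out single overfull sets. It does rule
out $h$ of them in a row. Keeping the penalty this small is what gives the leading constant in
Theorem~\ref{thm:main}(a).

\begin{defn}
Test sets $W_1,\dots,W_h$ of grid balls $B(z_1,s_1),\dots,B(z_h,s_h)$ form a \emph{chain} if,
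for some $r>0$ and all $i,i'$,
$$ r/\sqrt d\le s_i\le r\qquad\text{and}\qquad 5|i-i'|\,r/\sqrt d\le\|z_i-z_{i'}\|\le r . $$
\end{defn}

If $h=1$, every test set is a chain.

\begin{lemma}\label{lem:E2}
With probability at least $1-\delta/2$, the sample points are distinct and no chain consists
entirely of overfull sets. Call this event $E_2$.
\end{lemma}

It remains to choose the templates so that any path in $U_t$ from $L$ to $R$ produces such a
chain.

\section{Separation for wide valleys}\label{sec:wide}

Let $\theta>1/\sqrt2$. The templates are balls with two caps removed:
$$ T_{u,u'}=\{y\in B(0,1):\ y\cdot u\le\beta,\ y\cdot u'\le\beta\}, $$
where $u,u'$ range over a $\beta$-net of the unit sphere with at most $(3/\beta)^d$ points.
This gives (N3). For $Y$ uniform in $B(0,1)$, set
$$ q=\P(|Y_1|\le\beta),\qquad h=\max\{1,\lfloor\beta\sqrt d/14\rfloor\}. $$
Each template has volume at least $qv_d$. The density of $|Y_1|$ is nonincreasing, so
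$q\ge\beta$. Chebyshev's inequality gives $1-q\le1/(\beta^2d)$. Hence $1/q\le1+C/d$, and
$q\ge1/2$ when $h\ge2$. Finally, $h^{1/d}\le1+(h-1)/d\le1+\beta$.

\begin{lemma}\label{lem:lens}
Every path from $L$ to $R$ contains a point $x_0$, at distance at least $\tau$ from $R$, with
the following property. Every grid ball $B(z,s)$ with $\|z-x_0\|\le2\beta\sigma$ and
$s\le(1+\beta)\sigma$ has a test set contained in $V$.
\end{lemma}
\begin{proof}
By continuity, some $x_0$ on the path has the same distance $\Delta$ from $L$ and from $R$.
Lemma~\ref{lem:sides} gives $\Delta\ge\tau$. If $\Delta>(1+3\beta)\sigma$, then all of
$B(z,s)$ lies in $V$.

Otherwise there are $y\in L$ and $y'\in R$ within $(1+6\beta)\sigma$ of $z$. Choose $u$ and
$u'$ in the net within $\beta$ of the directions of $z-y$ and $z-y'$, arbitrarily if the vector
is zero. For $x\in z+sT_{u,u'}$ we have $(x-z)\cdot(z-y)\le2\beta s\|z-y\|$. By \eqref{eq:beta},
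$$ \|x-y\|^2\le s^2+\|z-y\|^2+4\beta s\|z-y\|\le(2+4\beta)(1+6\beta)^2\sigma^2<4\tau^2 . $$
Thus $x\notin R$. The same argument with $y'$ shows that $x\notin L$.
\end{proof}

\begin{thm}\label{thm:wide}
On $E_2$, no path in $U_t$ joins $A$ to $A'$.
\end{thm}
\begin{proof}
Suppose there is such a path. Let $P$ be the part of it that starts at $x_0$ and ends on first
reaching distance $\beta\sigma$ from $x_0$. This exists because $\beta\sigma<\tau$. For $x$ on
$P$, the ball $B(x)$ has radius at most $(1+\beta)\sigma$ and center within $2\beta\sigma$ of
$x_0$. By Lemmas~\ref{lem:witness} and~\ref{lem:lens}, it has an overfull test set. If $h=1$,
this contradicts $E_2$.

Now let $h\ge2$, so that $d\ge2$. The radii $s(x)$ may vary widely along $P$, and we must find
$h$ of comparable size. Call $r$ \emph{feasible} if $P$ has a subpath whose ends are at least
$\beta r/2$ apart and on which $s(x)\le r$ throughout. The value $2\sigma$ is feasible.
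Feasible values are bounded away from zero, because each $B(x)$ contains two distinct sample
points. So there is a feasible $r$ for which $w=r/\sqrt d$ is not feasible.

Take a subpath that shows $r$ to be feasible, and let $a$ be its starting point. For
$i=1,\dots,h$, go to its first point at distance $7(i-1)w$ from $a$, and follow it until it has
moved a distance $\beta w/2$ from that point. This happens before the subpath ends, since
$7hw\le\beta r/2$. As $w$ is not feasible, this piece contains a point $x_i$ with
$w<s(x_i)\le r$. The center $z_i$ of $B(x_i)$ is within $\xi r/2\le w/2$ of $x_i$, so
$$ \big|\,\|z_i-a\|-7(i-1)w\,\big|\le w . $$
It follows that $5|i-i'|w\le\|z_i-z_{i'}\|\le14hw\le r$. The overfull test sets of
$B(x_1),\dots,B(x_h)$ thus form a chain, which contradicts $E_2$.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}(a), note that $p_0\ge\mu/(1+C/d)$ and
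$h\ge c\sqrt d$. Hence
$$ H(p_0)\le\Big(1+\frac1d\Big)\log\frac1{\mu\delta}+Cd\log2d,\qquad
G(p_0)\le\frac{C}{\sqrt d}\log\frac1{\mu\delta}+Cd\log2d . $$
Apply Lemma~\ref{lem:size} with $\alpha$ defined by $D(1-\alpha)=1/(1+\eta)$. The hypothesis on
$n$ then implies \eqref{eq:star}, and Lemma~\ref{lem:connected} and Theorem~\ref{thm:wide} give
the result on $E_1\cap E_2$.

\section{Separation for narrow valleys}\label{sec:narrow}

Let $\theta\le1/\sqrt2$, and take $h=1$. A narrow valley can wind through a ball in a
complicated way. We will show that it always contains a set whose volume is large compared
with the number of points needed to describe it.

\subsection{An expansion property of the ball}

Let $\nu$ be the uniform distribution on $B(0,1)$. Put
$$ a=2\theta-4\xi,\qquad \psi=2\arcsin(a/2)\in[\theta,\pi/2],\qquad k=2\lceil\pi/\psi\rceil\le C. $$

\begin{lemma}\label{lem:expansion}
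There are a number $\kappa\ge c\rho^d/\sqrt d$ and a distribution $Q$ on pairs of points at
distance at most $a$, with both marginals equal to $\nu$, such that:
\begin{enumerate}
\item[(i)] $Q\le\kappa^{-1}\,\nu\otimes\nu$, and $\nu(B(y,a))\ge\kappa$ for all $y\in B(0,1)$;
\item[(ii)] $Q(E\times E^c)\ge\nu(E)\nu(E^c)/k$ for every Borel set $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first $d$ coordinates of a uniform point on the unit sphere of $\R^{d+2}$ have law $\nu$.
Take two independent uniform points on this sphere, and let $\kappa$ be the probability that
their angle lies in $[\psi/2,\psi]$. This probability is unchanged if we fix one of the points.
Let $Q$ be the law of the two projections, given that the angle lies in this range. Angles up
to $\psi$ correspond to distances up to $a$. This gives (i), and the claims about the support
and marginals of $Q$.

The angle $\omega$ has density proportional to $\sin^d\omega$, and
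$\int_0^\pi\sin^d\omega\,d\omega\le\sqrt{2\pi/d}$. By concavity of the sine,
$\sin^d\omega\ge\frac12\sin^d\psi$ on $[\psi-\psi/(2d),\psi]$. Hence
$\kappa\ge c\sin^d\psi/\sqrt d$. The bound on $\kappa$ follows from
$\sin\psi=a\sqrt{1-a^2/4}\ge(1-2\xi/\theta)\rho$.

For (ii) we use a canonical path argument, as in \citet{JS89}. Fix $\omega\in[\psi/2,\psi]$.
Cut the geodesic between two independent uniform points into $k/2$ equal arcs, each of length
at most $2\omega$. Since $\omega\le\pi/2$, the perpendicular bisector of each arc contains a
point at angle exactly $\omega$ from both of its ends. We obtain a walk of $k$ steps, each of
angle $\omega$. Apply an independent uniformly random orthogonal map to the whole walk. Its
ends are still independent and uniform, and each step is now a uniform pair at angle $\omega$.
With probability $\nu(E)\nu(E^c)$ the projected walk starts in $E$ and ends in $E^c$, and then
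one of its steps goes from $E$ to $E^c$. A union bound over the steps, followed by averaging
over $\omega$, gives (ii).
\end{proof}

\subsection{Templates that fit inside the valley}

Put $\kappa_0=\kappa/(6k)$ and $q=\kappa_0/(7k)$. Fix a $\xi$-net of $B(0,1)$ with at most
$(3/\xi)^d$ points. For a nonempty list $Y$ of net points, of length $\#Y$, define
$$ K(Y)=B(0,1)\cap\bigcup_{y\in Y}B(y,a+\xi),\qquad
F(Y)=\big\{y\in B(0,1):\ \nu\big(B(y,a)\setminus K(Y)\big)\le\kappa_0\big\}. $$
The templates are:
\begin{itemize}
\item the ball $B(0,1)$;
\item each set $K(Y)\setminus F(Y)$ whose $\nu$-measure is at least $q\,\#Y$;
\item each set $K(Y)\cap K(Y')$ whose $\nu$-measure is at least $q\,(\#Y+\#Y')$.
\end{itemize}
A template of weight $m$ is described by at most $m$ net points. So there are at most
$3(1+(3/\xi)^d)^{2m}$ such templates, which gives (N3).

\begin{lemma}\label{lem:container}
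Let $B(z,s)$ be a grid ball with $s\le\sigma$. If $B(z,(1+2\xi)s)$ meets both $L$ and $R$, then
$B(z,s)$ has a test set contained in $V$.
\end{lemma}
\begin{proof}
Translate and rescale so that the ball is $B(0,1)$. Points of $L$ are then more than $2\theta$
from points of $R$. Let $L^+=(L+B(0,2\xi))\cap B(0,1)$, which is nonempty.

Build a list $Y$ greedily, starting with the empty list and $K(Y)=\emptyset$. As long as some
$y\in L^+$ has $\nu(B(y,a)\setminus K(Y))>\kappa_0$, append a net point within $\xi$ of $y$.
There is at least one step, by Lemma~\ref{lem:expansion}(i), and each step adds more than
$\kappa_0$ to $\nu(K(Y))$. The process therefore stops, and at that time
$$ \nu(K(Y))\ge\kappa_0\,\#Y,\qquad L\cap B(0,1)\subset F(Y),\qquad K(Y)\cap R=\emptyset . $$
The last property holds because every point of $K(Y)$ is within $a+4\xi=2\theta$ of a point of
$L$. In particular, $W=K(Y)\setminus F(Y)$ lies in $V$.

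Suppose $\nu(K(Y))\le2/3$, and let $E=K(Y)\cap F(Y)$. By Lemma~\ref{lem:expansion} and the
definition of $F(Y)$,
$$ \frac{\nu(E)}{3k}\ \le\ Q(E\times E^c)\ \le\ Q\big(E\times K(Y)^c\big)+\nu(W)
\ \le\ \frac{\kappa_0}{\kappa}\,\nu(E)+\nu(W). $$
Thus $\nu(E)\le6k\,\nu(W)$, and so $\nu(W)\ge\nu(K(Y))/(7k)\ge q\,\#Y$. Hence $W$ is a template,
as required.

Build a list $Y'$ from $R$ in the same way. We are again done if $\nu(K(Y'))\le2/3$. In the
remaining case, $K(Y)\cap K(Y')$ has measure more than $1/3$, and it misses both $R$ and $L$.
It is a template, because $q(\#Y+\#Y')\le2q/\kappa_0\le1/3$.
\end{proof}

\begin{thm}\label{thm:narrow}
On $E_2$, no path in $U_t$ joins $A$ to $A'$.
\end{thm}
\begin{proof}
Let $x\in U_t$. Since $h=1$, no test set is overfull, so by Lemma~\ref{lem:witness} the ball
$B(x)$ has no test set inside $V$. The ball is one of its own test sets, so it meets $L\cup R$.
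By Lemma~\ref{lem:container}, the concentric ball $B^+(x)$ of radius $(1+2\xi)s(x)$ does not
meet both $L$ and $R$. Label $x$ by the unique side that $B(x)$ meets. Since $x\in B(x)$, points
of $A$ have label $L$ and points of $A'$ have label $R$.

Suppose $x,x'\in U_t$ and $\|x-x'\|\le\xi\max\{s(x),s(x')\}$. Say $s(x)\ge s(x')$. The centers
of the two balls are at most $2\xi s(x)$ apart, so both balls lie in $B^+(x)$, and the labels
agree. The label is therefore locally constant on $U_t$, and so is constant along paths.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}(b), note that $q\ge c\rho^d/\sqrt d$, so that
$p_0\ge c\mu/\sqrt d$. Both $H(p_0)$ and $G(p_0)$ are at most
$C(\log(1/(\mu\delta))+d\log2d)$. Lemma~\ref{lem:size} with $\alpha=1/2$ gives \eqref{eq:star},
and Lemma~\ref{lem:connected} and Theorem~\ref{thm:narrow} give the result on $E_1\cap E_2$.

\section{Lower bounds}\label{sec:lower}

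We show that neither the radius in part (b) of Theorem~\ref{thm:main} nor the constant $1$ in
part (a) can be improved. In both proofs we rescale so that $\sigma=1$. We write $e_1$ for the
first coordinate vector and $B^{d-1}(r)$ for the centered ball of radius $r$ in $\R^{d-1}$, and
we use $v_{d-1}=O(\sqrt d\,v_d)$. Standard facts about Poisson processes can be found in
\citet{LP17}.

\subsection{The radius}

\begin{thm}\label{thm:lb-radius}
Fix $0<\theta\le1/\sqrt2$ and $\eta>0$, and let $d\ge d_0(\theta,\eta)$. Suppose
$\lambda v_d\sigma^d\le1/d$ and
$$ 100\ \le\ n\ \le\ \frac{e^{-\eta d}}{\lambda v_d(\rho\sigma)^d}. $$
For every estimator there are a density and connected sets $A,A'$ that are
$(\sigma,\theta\sigma,\epsilon)$-separated at level $\lambda$ for all $\epsilon<1$, but which
the estimator fails to distinguish with probability at least $1/3$.
\end{thm}
\begin{proof}
We join three heavy points by two tubes. One tube is solid. The other is a random dust that
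looks the same in a sample, but is too sparse to block a valley. Here constants may depend on
$\theta$ and $\eta$, and $o(1)$ refers to $d\to\infty$.

\emph{The construction.}
Fix an integer $J\ge2$ with $e^{-\eta J/2}<\rho$. Put $s=e^{-\eta d/2}$ and $n'=4n$. Let
$$ Z=[-(2J+8),2J+8]\times B^{d-1}(1+2/d),\qquad Z_+=Z\cap\{2<x_1<2J+4\},\qquad Z_-=-Z_+ . $$
For $1\le i\le J$, \emph{grains of type $i$} are atoms of mass $is/n'$, placed at the points of
an independent Poisson process of constant intensity
$$ \Lambda_i=\frac{n'\lambda}{is}\binom Ji e^{is}. $$
Define a random measure $\Phi$ as the sum of:
\begin{itemize}
\item atoms of mass $1/6$ at $0$ and at $\pm(2J+6)e_1$;
\item $\lambda$ times Lebesgue measure on $Z\setminus Z_+$;
\item grains of all even types on $Z_-$, and grains of all odd types on $Z_+$.
\end{itemize}
The last two items have expected mass at most $C\lambda|Z|\le C/\sqrt d$. So the total mass of
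$\Phi$ is at least $1/2$, and is at most $1$ with probability $1-o(1)$. Let $f$ be obtained by
normalizing $\Phi$ and convolving it with the uniform distribution on $B(0,1/d)$.

Let $A$ be the $(1/d)$-neighborhood of the segment from $-(2J+6)e_1$ to $0$, and let
$A'=B((2J+6)e_1,1/d)$. If $\Phi$ has mass at most $1$, then $f\ge\lambda$ on $A_1\cup A'_1$. We
compare this random density with its mirror image under $x\mapsto-x$, for which the relevant
pair is $-A,-A'$.

\emph{The dust contains a valley.}
Let $b=2\theta+4/d\le2$. Suppose one can cross $Z_+$ by steps of length at most $b$ within the
support of $\Phi$. Then $Z_+$ contains $J$ distinct grains with consecutive distances at most
$b$. With $\Lambda=\sum_i\Lambda_i$, the expected number of such sequences is at most
$C\Lambda^J|\Omega|$, where
$$ \Omega=\{(y_1,\dots,y_J)\in(\R^{d-1})^J:\ \|y_i\|\le1+2/d,\ \|y_{i+1}-y_i\|\le b\}. $$

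We bound $|\Omega|$ by comparison with a Gaussian density. Put $d'=d-1$ and
$\chi=1-2\theta^2\in[0,1)$, so that $\rho^2=1-\chi^2$. Let $y_1$ be centered Gaussian with
covariance $I/d'$. Given the past, let $y_{i+1}$ be Gaussian with mean $\chi y_i$ and covariance
$\rho^2I/d'$. The joint density is
$$ \Big(\frac{d'}{2\pi}\Big)^{d'J/2}\rho^{-d'(J-1)}e^{-d'\Psi/2},\qquad
\Psi=\|y_1\|^2+\rho^{-2}\sum_{i<J}\|y_{i+1}-\chi y_i\|^2 . $$
The identity
$\|y'-\chi y\|^2=\chi\|y'-y\|^2+(1-\chi)\|y'\|^2-\chi(1-\chi)\|y\|^2$
writes $\Psi$ as a linear combination of the $\|y_i\|^2$ and the $\|y_{i+1}-y_i\|^2$. After
collecting terms, all coefficients are nonnegative. The combination equals $J$ when the former
are all $1$ and the latter are all $4\theta^2$. So $\Psi\le J+C/d$ on $\Omega$. The density has
integral at most $1$ over $\Omega$, and Stirling's formula gives
$$ |\Omega|\le C\,(2\pi e/d')^{d'J/2}\rho^{d'(J-1)}\le C\,(d\,v_d\rho^d)^J\rho^{-d}. $$
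The bound on $n$ gives $\Lambda v_d\rho^d\le Ce^{-\eta d/2}$. The probability of a crossing is
therefore at most $Cd^J(e^{-\eta J/2}/\rho)^d=o(1)$.

If there is no crossing, the support of $f$ splits into two compact sets, one containing $A$ and
the other $A'$, at distance more than $2\theta+2/d$. Let $S$ be the set of points at distance
exactly $\theta+1/d$ from the first. It meets every path from $A$ to $A'$, and $f=0$ on
$S_\theta$. Thus $A$ and $A'$ are separated as claimed, with probability $1-o(1)$.

\emph{The two tubes look alike.}
Given $\Phi$, draw a Poisson process with mean measure $n'\Phi$, and then average over $\Phi$.
Within each of $Z_+$ and $Z_-$, the locations that are drawn exactly $m$ times form independent
homogeneous Poisson processes for $m=1,2,\dots$. Their intensities are
$$ \frac{n'\lambda s^{m-1}}{m!}\sum_i\binom Ji i^{m-1}. $$
The sum is over odd $i$ for $Z_+$ and over even $i\ge0$ for $Z_-$. The term $i=0$, with $0^0=1$,
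comes from the Lebesgue part. Since $\sum_{i=0}^J(-1)^i\binom Ji i^{m-1}=0$ for $1\le m\le J$,
the intensities in the two tubes agree for these $m$. The expected number of locations in the
tubes with $m>J$ is at most
$$ |Z|\sum_i\Lambda_i(is)^{J+1}\le Cn'\lambda|Z|s^J\le C\sqrt d\,(e^{-\eta J/2}/\rho)^d=o(1). $$
So the law of the process is within $o(1)$ of that of its mirror image, in total variation.

The process has at least $n$ points except with probability $e^{-n/4}$. Choosing $n$ of them at
random and adding independent uniform noise from $B(0,1/d)$ gives a sample from $f$. Hence the
law of $X_n$, averaged over $f$, is within $o(1)+2e^{-25}$ of that of its mirror image.

\emph{Conclusion.}
Except with probability $o(1)+3(5/6)^{100}$, there are sample points $x_-,x_0,x_+$ within $1/d$
of the three heavy atoms. To distinguish $A$ from $A'$, the tree needs a cluster that contains
$x_-$ and $x_0$ but not $x_+$. To distinguish $-A$ from $-A'$, it needs one that contains $x_0$
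and $x_+$ but not $x_-$. No tree has both. So for large $d$, the estimator fails with average
probability at least $0.49$ under one of the two random densities. Discarding the $o(1)$
fraction of densities for which the pair is not separated leaves a density with the stated
property.
\end{proof}

Suppose $\epsilon$ and $\delta<1/3$ are fixed, $\lambda v_d\sigma^d\le1/d$, and
$\log(1/\mu)=e^{o(d)}$. Theorems~\ref{thm:main}(b) and~\ref{thm:lb-radius} then show that the
required sample size is $1/\mu$, up to a factor $e^{o(d)}$.

\subsection{The leading constant}

The next bound concerns distinguishing all separated pairs at once. This is the guarantee given
by Theorem~\ref{thm:main} and by the main theorem of \citet{CDKL14}.

\begin{thm}\label{thm:lb-constant}
There is an absolute constant $C_0$ with the following property. Let $0<\eta,\epsilon<1$ and
$\mu=\lambda v_d\sigma^d$, and suppose that
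$$ \log\frac1\mu\ge\frac{C_0d^2}{\eta^2}\log\frac{2d}{\eta(1-\epsilon)}
\qquad\text{and}\qquad 1\le n\mu D(\epsilon)\le(1-\eta)\log\frac1\mu . $$
For every estimator there is a density under which, with probability at least $1-\eta$, the
estimator fails to distinguish some pair of balls that are $(\sigma,\sigma,\epsilon)$-separated
at level $\lambda$.
\end{thm}
\begin{proof}
We place a small cluster at a random position in each of many cylinders. The tree has to cut
every cylinder somewhere, and in some cylinder it will cut through the cluster. Here all
constants are absolute.

\emph{One cylinder.}
Choose $\epsilon'>\epsilon$ with $D(\epsilon')\le e^{\eta/10}D(\epsilon)$ and
$1-\epsilon'\ge(1-\epsilon)/2$, and put $\Delta=\epsilon'\lambda$. Let $J=\lceil200d/\eta\rceil$
and $\zeta=10/J$. For $0\le j\le J$, let $b_j\subset A^j\subset B^j$ be the balls with center
$j\zeta e_1$ and radii $\zeta/3$, $2\zeta$ and $1+2\zeta$. Note that $b_{j-1}\subset A^j$ and
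$|B^j|\le e^{\eta/10}v_d$. With $\Gamma=[-2,12]\times B^{d-1}(1+2\zeta)$, define
$$ \phi_0=(\lambda-\Delta)1_\Gamma+\Delta(1_{B^0}+1_{B^J}),\qquad
\phi_j=\phi_0+\Delta1_{B^j}\quad(1\le j\le J). $$
The functions $\phi_1,\dots,\phi_J$ have the same integral, which is at most $2\lambda|\Gamma|$.

\emph{The density.}
Place $M=\lfloor1/(2\lambda|\Gamma|)\rfloor\ge c/(\mu\sqrt d)$ copies of $\Gamma$ along the first
axis, with period $20$. Give each copy an independent uniform \emph{type}
$j\in\{1,\dots,J\}$, and let $f$ equal the translate of $\phi_j$ on it. Put the remaining mass in
a fixed region further along the axis.

In a copy of type $j$, let $j'\in\{0,J\}$ be an end with $|j-j'|\ge J/2$. Let $S$ be the
hyperplane midway between the centers of $A^j$ and $A^{j'}$. It is at distance at least $5/2$
from the centers of $B^0$, $B^j$ and $B^J$, so $f\le\lambda-\Delta$ on $S_1$. Hence $A^j$ and
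$A^{j'}$ are $(1,1,\epsilon)$-separated at level $\lambda$.

\emph{The estimator must avoid the type.}
Let points from $f$ arrive at the times of a Poisson process of rate $1$, and let $X_n$ be the
first $n$ of them. We observe all arrivals up to time $n'=e^{\eta/10}n$. By Chebyshev's
inequality and $n\ge1/\mu$, the $n$th arrival occurs in $[n/2,n']$ except with probability
$100\mu/\eta^2\le\eta/2$.

Call a copy \emph{filled} if each of its balls $b_j$ receives a point $x_j$ by time $n/2$.
Suppose the $n$th arrival is in $[n/2,n']$. In a filled copy, let $C_j$ be the smallest cluster
containing $x_{j-1}$ and $x_j$, and let $\hat\jmath$ maximize the size of $C_j$. Any $C_j$ that
meets $C_{\hat\jmath}$ is contained in it, so $C_{\hat\jmath}$ contains all of $x_0,\dots,x_J$.
If $\hat\jmath$ is the type $j$ of the copy, the estimator therefore fails to distinguish $A^j$
from $A^{j'}$. In all other situations set $\hat\jmath=1$. It suffices to show that, with
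probability at least $1-\eta/2$, some filled copy has $\hat\jmath$ equal to its type.

\emph{Some copies reveal little about their type.}
For $0\le j\le J$, let $P_j$ be the law of a Poisson process on $\Gamma\times[0,n']$ with
intensity $\phi_j(x)$. With $w=\log(1+\Delta/\phi_0)$, the log-likelihood ratio is
$$ \log\frac{dP_j}{dP_0}=\sum_{\text{arrivals }x\in B^j}w(x)-n'\Delta|B^j| . $$
Under $P_0$ its mean is $-n'\int_{B^j}\phi_0(e^w-1-w)$, and its variance is
$n'\int_{B^j}\phi_0w^2$. The first integrand equals $\Delta-\phi_0\log(1+\Delta/\phi_0)$. This
decreases in $\phi_0$, so it is at most $\lambda D(\epsilon')$. Since $w^2\le2(e^w-1-w)$, the mean
is at least $-I$ and the variance is at most $2I$, where
$$ I=n'\lambda|B^j|D(\epsilon')\le e^{3\eta/10}(1-\eta)\log\frac1\mu
\le\Big(1-\frac\eta2\Big)\log\frac1\mu . $$
By Cantelli's inequality, each of the $J$ log-likelihood ratios is at least $-I-\sqrt{2I}$ with
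$P_0$-probability at least $1/2$. Since $n\mu\ge1$, each $b_j$ receives a point by time $n/2$
with $P_0$-probability at least $y=(1-\epsilon)(\zeta/3)^d/8$.

All these events are preserved by adding points. The Harris--FKG inequality states that such
events of a Poisson process are positively correlated \citep[Chapter~20]{LP17}. Hence
$$ u:=\frac1J\int_{\text{filled}}\ \min_{1\le j\le J}\frac{dP_j}{dP_0}\ dP_0
\ \ge\ \frac{y^{J+1}}{J\,2^J}\,e^{-I-\sqrt{2I}} . $$
If $C_0$ is large enough, it follows that
$$ \log(Mu)\ \ge\ \frac\eta2\log\frac1\mu-\sqrt{2\log\frac1\mu}
-\frac{Cd^2}{\eta}\log\frac{2d}{\eta(1-\epsilon)}\ \ge\ \frac\eta4\log\frac1\mu . $$

Let $u_i$ be the smallest posterior probability of a type in copy $i$ if that copy is filled, and
zero otherwise. It depends only on the arrivals in copy $i$, so the $u_i$ are independent, and
$\E u_i=u$. Given the observations and any randomness used by the estimator, the types are
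independent. The probability that $\hat\jmath$ misses the type in every filled copy is thus at
most
$$ \E\prod_i(1-u_i)=(1-u)^M\le\exp(-\mu^{-\eta/4})\le\eta/2 . $$
The estimator fails with probability at least $1-\eta$ on average over the types, and hence for
some fixed choice of them.
\end{proof}

Fix $\theta>1/\sqrt2$, $\epsilon$ and $\delta$, and let $d\to\infty$ with
$\log(1/\mu)/(d^2\log d)\to\infty$. Theorems~\ref{thm:main}(a) and~\ref{thm:lb-constant} show that
the sample size beyond which all pairs can be distinguished is
$(1+o(1))\log(1/\mu)/(\mu D(\epsilon))$. The lower bound allows the estimator to know $\sigma$,
$\lambda$ and $\epsilon$. So in this regime, adapting to them costs nothing to first order.

\section{Final remarks}

The main open issue is computation. Algorithm~1 examines $(2d)^{O(d)}$ grid balls per sample
point and scale. For $\theta<1/\sqrt2$, our bound on the number of templates is doubly
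exponential in $d$. Can the radius $\rho\sigma$ be attained in time polynomial in $n$ and $d$?

Some statistical gaps also remain. For wide valleys, we have determined the leading constant
only as $d\to\infty$. For narrow valleys, our lower bound fixes the exponential rate, but not the
subexponential factor or the joint dependence on $\epsilon$ and $\rho$. Finally, the algorithm
takes $\theta$ as an input, and we do not know whether one tree can attain the optimal radius for
all ratios together.

\appendix

\section{Proof details}

Both proofs group the infinitely many tests according to mass. Below, $p$ ranges over
$1,\frac12,\frac14,\dots$, and we use
\begin{equation}\label{eq:dyadic}
\sum_p\frac{e^{-H(p)}}{p}=\frac{\delta}{N^4}\sum_{i\ge0}2^{-i/d}\le\frac{2d\delta}{N^4}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:E1}}

Let $\ell_B=\inf_Bf$ and $p_B=q\ell_B|B|\le1$. Consider the grid balls with $p/2<p_B\le p$. If
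such a ball contains $x$, then $|B|\ge p/(2f(x))$. By (N1), the number of these balls is
$$ \int\sum_{B\ni x}\frac{1}{|B|}\,dx\ \le\ \int\frac{2Nf(x)}{p}\,dx\ =\ \frac{2N}{p}. $$

Fix one of them. If $\gamma(p_B)=1$, it accepts $\ell_B$ automatically. Otherwise, the Chernoff
bound shows that a test set $W$ whose template has weight $m$ fails its test with probability at
most
$$ \exp\big(-n\ell_B|W|\,D(\gamma(p_B))\big)\le e^{-mH(p_B)}\le e^{-mH(p)} . $$
By (N3), the ball rejects $\ell_B$ with probability at most
$\sum_{m\ge1}N^me^{-mH(p)}\le2Ne^{-H(p)}$. Summing with \eqref{eq:dyadic} gives a total of at most
$8d\delta/N^2\le\delta/2$.

\subsection{Proof of Lemma~\ref{lem:E2}}

The sample points are almost surely distinct. We may ignore test sets with no admissible level.
For any other test set $W$, with ball $B$, let $\ell_W$ be the least admissible level, and put
$p_W=q\ell_W|B|$ and $g_W=g(p_W)$. These numbers are not random. Since $\ell\,g(q\ell|B|)$
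increases with $\ell$, the set $W$ is overfull exactly when
$$ nf_n(W)\ \ge\ k_W:=n|W|\big(\sup\nolimits_Wf+\ell_Wg_W\big). $$
Call this event $O_W$. By minimality, either $\ell_W=\sup_Wf$ or $g_W=1$. In both cases
$$ 16\le np_W\le n\ell_W|W|\le k_W\le2n\ell_W|W| . $$

\emph{A summable bound for one set.}
Markov's inequality for the fourth factorial moment of $nf_n(W)$ gives
$\P(O_W)\le(2nf(W)/k_W)^4$. By Cauchy--Schwarz and $|W|\ge q|B|$,
$$ \P(O_W)^{1/2}\le\frac{4f(W)^2}{\ell_W^2|W|^2}\le\frac{4q|B|}{p_W^2}\int_Wf^2 . $$
Fix a template, and sum over its test sets with $p/2<p_W\le p$. If such a set contains $x$, then
$q|B|f(x)\le p$. So (N1) gives
\begin{equation}\label{eq:single}
\sum_W\P(O_W)^{1/2}\ \le\ \frac{16}{p^2}\int_{\{f>0\}}f(x)^2\,\frac{Np}{f(x)}\,dx\ =\ \frac{16N}{p}.
\end{equation}

\emph{An exponential bound for a chain.}
Fix a chain $W_1,\dots,W_h$ with balls $B_1,\dots,B_h$ and template weights $m_1,\dots,m_h$. Write
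$\ell_i,p_i,g_i,k_i,O_i$ for the objects attached to $W_i$. Put
$$ b_i=g_i/4,\qquad y_i=b_i\sqrt{n\ell_i|W_i|},\qquad\text{so that}\qquad y_i^2\ge m_iG(p_i). $$

Two balls with radii at most $s$ and centers $\Delta$ apart are either disjoint or meet inside a
ball of radius $\sqrt{s^2-\Delta^2/4}$. For $j=i'-i\ge1$, the volume of $B_i\cap B_{i'}$ is
therefore at most $e^{-25j^2/8}$ times that of the larger ball. It is also at most that of the
smaller ball. Taking the geometric mean, and using $q\ge1/2$ when $h\ge2$, we get
$$ f(W_i\cap W_{i'})\le\sqrt{\ell_i\ell_{i'}}\cdot4^{-j}\sqrt{|B_i||B_{i'}|},\qquad\text{and so}\qquad
nb_ib_{i'}f(W_i\cap W_{i'})\le2\cdot4^{-j}y_iy_{i'} . $$
For numbers $a_i\in[0,1]$, grouping the terms of the product by their first and last index gives
$$ \prod_i(1+a_i)\le1+\sum_ia_i+\sum_{i<i'}2^{i'-i-1}a_ia_{i'} . $$
Apply this to each sample point, with $a_i=b_i1_{W_i}$. By independence,
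$$ \log\E\prod_i(1+b_i)^{nf_n(W_i)}\le\sum_inb_if(W_i)+\sum_{i<i'}2^{-(i'-i)}y_iy_{i'}
\le\sum_i\big(nb_if(W_i)+y_i^2\big). $$
On the other hand, $k_i\log(1+b_i)\ge k_ib_i-k_ib_i^2/2\ge nb_if(W_i)+4y_i^2-y_i^2$. Markov's
inequality now gives
\begin{equation}\label{eq:chain}
\P(O_1\cap\dots\cap O_h)\le\exp\Big(-2\sum_im_iG(p_i)\Big).
\end{equation}

\emph{The union bound.}
Group the chains by the first index $i^*$ that maximizes $p_i$, and by the value of $p$ with
$p/2<p_{i^*}\le p$. The geometric mean of \eqref{eq:chain} and the trivial bound $\P(O_{i^*})$
gives
$$ \P(O_1\cap\dots\cap O_h)\le\P(O_{i^*})^{1/2}\prod_ie^{-m_iG(p)} . $$
Once $B_{i^*}$ is chosen, (N2) leaves at most $N^{h-1}$ choices for the other balls. Sum over
$B_{i^*}$ using \eqref{eq:single}, then over the templates using (N3), and then over $i^*$. The
total for a given $p$ is at most
$$ h\cdot N^{h-1}\cdot\frac{16N}{p}\cdot\big(2Ne^{-G(p)}\big)^h
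=16h\Big(\frac2N\Big)^h\frac{e^{-H(p)}}{p}\le\frac{16\,e^{-H(p)}}{p}. $$
By \eqref{eq:dyadic}, the sum over $p$ is at most $32d\delta/N^4\le\delta/2$.

\end{document}
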